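\documentclass[11pt]{article}

\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{One Recurrence for the Weighted Throughput\\
of Preemptive Equal-Length Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $n$ jobs of equal length with release times, deadlines and
weights, we ask for a heaviest subset that one machine can complete on
time when preemption is allowed. Baptiste, Chrobak, D\"urr, Jawor and
Vakhania proved that this problem,
$(1|r_j;p_j{=}p;\text{pmtn}|\sum w_jU_j)$, can be solved in time
$O(n^4)$. We give a simpler proof of the same bound. Their three mutually
recursive functions and simultaneous induction are replaced by one
identity for the optimum of a sub-instance.
\end{abstract}


\section{Introduction}

A single machine receives $n$ jobs, each requiring $p\ge1$ units of
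processing. Job $j$ has weight $w_j\ge0$ and may run only between its
release time $r_j$ and its deadline $d_j$. All these numbers are
integers. Jobs may be interrupted and resumed, and the objective is to
maximize the \emph{weighted throughput}, the sum of the weights of the
jobs that get finished. The three-field name of the problem is
$(1|r_j;p_j{=}p;\text{pmtn}|\sum w_jU_j)$.

With arbitrary job lengths the problem contains the knapsack problem, and
Lawler~\cite{Law90} solved it in pseudo-polynomial time. For equal
lengths, Baptiste~\cite{Bap99} gave an $O(n^{10})$-time algorithm.
Baptiste, Chrobak, D\"urr, Jawor and Vakhania~\cite{BCDJV} reduced the
time to $O(n^4)$. This is the latest bound reported in the
survey~\cite{VWRP24}, and we know of no other proof of it.

The algorithm of~\cite{BCDJV} computes the best weight obtainable from
the $k$ most urgent jobs between two release times. To do so, it also
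solves two problems in which the shape of the schedule is prescribed. In
one the schedule is a single block, and in the other it has no gap before
the release time of the next job to be inserted. Correctness is a
simultaneous induction on six statements about these three functions.

We obtain the same bound with a different dynamic program, which needs
neither auxiliary problem. Suppose that an interval $[u,t)$ lies within
$[r_k,d_k)$ and that its length is a positive multiple of $p$. Then
\emph{any} set of other jobs scheduled in $[u,t-1)$ leaves room for job
$k$, wherever its gaps may be. So we can reserve time for $k$ by
subtracting $1$ from the right end of the interval, and what remains is
an ordinary sub-instance. This gives a recurrence for the unrestricted
optimum alone, and we verify it directly. Its table is larger than those
of~\cite{BCDJV} by a factor of $n$, but an average entry takes only
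constant time.

Several ingredients come from earlier work. Lawler~\cite{Law90} adds jobs
in deadline order and decomposes schedules into blocks. The time points
$r_i+ap$ and the split at the starting time of the least urgent job are
used for non-preemptive schedules in~\cite{Bap99,CDJKK}. Mnich and
Wiese~\cite{MW13} make such a split in a parameterized algorithm for
preemptive schedules. Our sub-instances are defined as in~\cite{BCDJV},
whose proof also uses the fact that positive idle time in an interval of
length $ap$ is at least $p$. There it is applied to a whole block, which
may begin before $r_k$, so the position of the gaps has to be controlled.
We apply it only to the part that follows the start of $k$, and this is
what removes the conditions on shape.


\section{Preliminaries}

\paragraph{Terminology and notation.}
Number the jobs so that $d_1\le d_2\le\dots\le d_n$. All times are
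integers, and \emph{unit} $\tau$ is the interval $[\tau,\tau+1)$. A
\emph{schedule} of a set $J$ of jobs gives each $j\in J$ exactly $p$
units inside $[r_j,d_j)$, with no unit given twice. The other units are
\emph{idle}. The end of the last unit of $j$ is its completion time
$C_j$, and the schedule \emph{ends by} $t$ if $C_j\le t$ for all
$j\in J$. A set is \emph{feasible} if it has a schedule. We seek a
feasible set that maximizes $w(J)=\sum_{j\in J}w_j$. As usual, additions
and comparisons take constant time.

\paragraph{Earliest-deadline schedules.}
Job $j\in J$ is \emph{pending} in unit $\tau$ if $r_j\le\tau<C_j$. An
\emph{earliest-deadline} schedule runs the lowest-numbered pending job
whenever some job is pending. If $J$ has a schedule that ends by $t$,
then it has an earliest-deadline schedule that ends by $t$.

This fact is classical~\cite{Hor74}, and we recall the argument. Write
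each schedule of $J$ ending by $t$ as the sequence of jobs run in
successive units from time $\min_i r_i$ on, with $n+1$ for an idle unit.
Take the lexicographically smallest sequence. If $j$ were pending in a
unit with entry $i>j$, we could swap this entry with a later occurrence
of $j$. The swap is legal, since $d_i\ge d_j$ when $i$ is a job, and it
would give a smaller sequence.

By definition, an earliest-deadline schedule of
$J\subseteq\{1,\dots,k\}$ has the following property.
\begin{description}
\item[$(*)$] If unit $\tau$ is idle or runs job $k$, then every job of
$J\setminus\{k\}$ is either completed by time $\tau$ or released after
time $\tau$.
\end{description}


\section{An $O(n^4)$-Time Algorithm}

A set $J\subseteq\{1,\dots,k\}$ is \emph{$(k,s,t)$-feasible} if all its
jobs are released at or after $s$ and it has a schedule that ends by $t$.
The empty set always qualifies. For $0\le k\le n$ and all integers $s,t$,
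let
\[
F_k(s,t)=\text{the maximum weight of a $(k,s,t)$-feasible set}.
\]
In particular, $F_k(s,t)=0$ if $k=0$ or $t\le s$.

A \emph{frame} is an interval $[r_i,r_i+ap)$ with $1\le i,a\le n$. Let
$R$ be the set of release times and $T\supseteq R$ the set of endpoints
of frames. There are at most $n^2$ frames, and $|T|\le n^2+n$.

\paragraph{The recurrence.}
Let $k\ge1$, let $s\in R$, and let $t>s$ be any integer. We will prove
that $F_k(s,t)$ is the largest of the following \emph{options}:
\begin{align}
&F_k(s,t-1), \tag{F1}\\
&F_k(s,x)+F_k(x,t)
  &&\text{for each frame $[x,t)$ with $x>s$,} \tag{F2}\\
\intertext{and, only if $[s,t)$ is itself a frame,}
&F_{k-1}(s,t), \tag{F3}\\
&F_{k-1}(s,u)+F_{k-1}(u,t-1)+w_k
  &&\begin{array}{@{}l@{}}
      \text{for each $u\equiv t\pmod p$}\\
      \text{with $s\le r_k\le u<t\le d_k$.}
    \end{array} \tag{F4}
\end{align}

\begin{figure}[htbp]
\centering
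\setlength{\unitlength}{7mm}
\begin{picture}(18,2.2)(0,-1)
\put(0,0){\framebox(6,1){$A$}}
\put(6,0){\rule{7mm}{7mm}}
\put(7,0){\framebox(3,1){$B$}}
\put(10,0){\rule{7mm}{7mm}}
\put(11,0){\framebox(6,1){$B$}}
\put(17,0){\rule{7mm}{7mm}}
\put(0,0){\line(0,-1){0.25}}  \put(0,-0.65){\makebox(0,0){$s$}}
\put(4,0){\line(0,-1){0.25}}  \put(4,-0.65){\makebox(0,0){$r_k$}}
\put(6,0){\line(0,-1){0.25}}  \put(6,-0.65){\makebox(0,0){$u$}}
\put(17,0){\line(0,-1){0.25}} \put(16.9,-0.65){\makebox(0,0){$t{-}1$}}
\put(18,0){\line(0,-1){0.25}} \put(18,-0.65){\makebox(0,0){$t$}}
\end{picture}
\caption{Option (F4) with $p=3$. Set $A$ runs in $[s,u)$ and set $B$ in
$[u,t-1)$. Job $k$, in black, uses units of $[u,t)$ that $B$ leaves
idle.}
\label{fig:insert}
\end{figure}

\paragraph{Algorithm \textsc{Frames}.}
Tabulate $F_k(s,t)$ by this recurrence for $k=1,\dots,n$, for $s\in R$ in
decreasing order, and for $t\in T$ with $t>s$ in increasing order. To
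look up a term, round its left endpoint up to $R$ and its right endpoint
down to $T$. The term is $0$, attained by the empty set, if its index is
$0$, if the rounding is impossible, or if the rounded interval is empty.
Every other term has been computed by the time it is needed.

Each entry also stores a set of jobs. It is the union of the sets stored
for the terms of a best option, together with job $k$ if that option is
(F4). The output is the set stored for $F_n(\min R,\max T)$.

\begin{theorem}
Algorithm \textsc{Frames} finds a feasible set of maximum weight in time
$O(n^4)$.
\end{theorem}

\begin{proof}
We begin with the running time. Fix $k$ and $s$, and count the options
over all $t\in T$. There is at most one option (F1) per point of $T$, and
at most one option (F2) per frame. Each of the $n$ frames starting at $s$
gives one option (F3) and at most $n$ options (F4). This makes $O(n^2)$
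options for each pair $(k,s)$, and $O(n^4)$ in all.

Each option takes constant time. Indeed, $s,t,x,u$ all have the form
$r_i+ap$ with $0\le a\le n$. We sort these points once, and record for
each its position in $T$, its rounding up to $R$, and the frames that end
there. Sets are stored as binary trees with jobs at the leaves and with
subtrees shared between entries. All unions are disjoint, by Claim~1
below, so each needs at most one new node, and the output can be listed
in time $O(n)$.

The recurrence follows from two claims.

\medskip\noindent
\textbf{Claim 1.} \emph{For any option, optimal sets for its terms,
together with $\{k\}$ in case \textup{(F4)}, are disjoint and have a
$(k,s,t)$-feasible union. Thus no option exceeds $F_k(s,t)$.}

\smallskip
For (F1) and (F3) this is immediate. For (F2) and (F4), let $A$ and $B$
be optimal sets for the first and second term. The jobs of $A$ are
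completed by the splitting point, $x$ or $u$, and the jobs of $B$ are not
released before it. So $A$ and $B$ are disjoint and their schedules can
be concatenated, which settles (F2). In (F4), the set $B$ runs inside
$[u,t-1)$. Hence the number $t-u-p|B|$ of idle units in $[u,t)$ is
positive. It is a multiple of $p$, so it is at least $p$. Since
$s\le r_k\le u$ and $t\le d_k$, we can add job $k$ in these units.

\medskip\noindent
\textbf{Claim 2.} \emph{If $J$ is $(k,s,t)$-feasible, then some option is
at least $w(J)$.}

\smallskip
Take an earliest-deadline schedule of $J$ that ends by $t$. If unit $t-1$
is idle, use (F1). Assume now that it is not idle.

Call a time $x$ a \emph{cut} if every job of $J$ is either completed by
$x$ or released at or after $x$. Since $s$ is a cut, there is a last cut
$x$ in $[s,t)$. By $(*)$, an idle unit $\tau$ with $x\le\tau<t-1$ would
give the later cut $\tau+1<t$. So $[x,t)$ is exactly filled by the jobs
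released at or after $x$, and the job run in unit $x$ is released at $x$.
Therefore $[x,t)$ is a frame. If $x>s$, split $J$ at the cut $x$ and use
(F2). If $x=s$ and $k\notin J$, use (F3).

It remains to treat $x=s$ and $k\in J$. Applying $(*)$ to the last unit
of $k$ shows that $C_k$ is a cut. There is no cut strictly between $s$
and $t$, so $C_k=t$. Let $u$ be the first unit of $k$, so that
$s\le r_k\le u<t\le d_k$. By $(*)$ again, $J\setminus\{k\}$ splits into a
set $A$ completed by $u$ and a set $B$ released after $u$
(Figure~\ref{fig:insert}). The jobs of $A$ exactly fill $[s,u)$, so
$u\equiv s\equiv t\pmod p$. The jobs of $B$ are completed by $t-1$,
because unit $t-1$ runs $k$. Hence
\[
w(J)=w(A)+w(B)+w_k\le F_{k-1}(s,u)+F_{k-1}(u,t-1)+w_k,
\]
and the right-hand side is an option (F4). This proves Claim~2.

\medskip
Finally, rounding does not change $F_k(s,t)$. For the left endpoint this
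holds by definition, so let $s\in R$, $t>s$ and $k\ge1$. If $t\notin T$,
the only option is (F1), and so $F_k(s,t)=F_k(s,t-1)$. Thus the table
holds the true values. Rounding only shrinks intervals, so by Claim~1 the
stored sets attain these values. The optimum of the instance is
$F_n(\min R,t)$ for all large $t$, which rounds to $F_n(\min R,\max T)$.
\end{proof}


\section{Final Remarks}

Although the table has $O(n^4)$ entries, $O(n^3)$ memory suffices, as it
does for the tables of~\cite{BCDJV}. While computing $F_k$ we keep only
the entries of $F_{k-1}$ and $F_k$, and we free unreachable tree nodes by
reference counting. A node reachable from an entry of $F_k$ is of one of
two kinds. It may have been created by (F2) in round $k$, and there is at
most one such node per entry. Otherwise it lies in the tree of an entry
of $F_k$ obtained from (F3) or (F4). There are at most $n^2$ such
entries, one per frame, and each tree has $O(n)$ nodes. Both kinds
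therefore number $O(n^3)$.

We have not improved the running time. The question in~\cite{BCDJV} of
whether $O(n^4)$ can be beaten is left open here.


\end{document}
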